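# An exponential lower bound for the interior-point gradient method on totally nonnegative least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior-point gradient method of Merritt and Zhang performs a safeguarded exact line search along the direction of the Lee–Seung multiplicative update. We ask whether this line search can do serious harm. We construct totally nonnegative least squares problems whose dimensions, entries and condition number are polynomially bounded in a parameter $n$. Started from the all-ones vector, with its fraction-to-the-boundary parameters bounded away from 0 and 1, the method needs more than $n^{2n}$ iterations to reach an accuracy $\varepsilon=n^{-O(1)}$. With unit steps in place of the line search, $O(\varepsilon^{-1}\log n)$ iterations suffice. The lower bound also holds for Armijo backtracking from a fixed fraction of the step to the boundary.

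## 1 Introduction

The least squares problem

$$\min_{x\ge 0}\; q(x)\equiv\tfrac12\|Ax-b\|^2 \tag{1}$$

is called *totally nonnegative* (TNNLS) when $b>0$ and $A$ is a nonnegative matrix without zero rows or columns. All matrices $A$ in this paper have full column rank, and $q^*$ denotes the optimal value.

A classical method for (1) multiplies each $x_i$ by $(A^Tb)_i/(A^TAx)_i$. It is known as the image space reconstruction algorithm (Ref. 2) and as the Lee–Seung update (Ref. 3). Merritt and Zhang (Ref. 1) search along the direction of this update for the best step that keeps away from the boundary. They prove that the resulting interior-point gradient (IPG) algorithm converges, and their experiments suggest that ill-conditioning affects it little.

Whenever the safeguard permits a unit step, the IPG step lowers $q$ at least as much as the multiplicative update would from the same point. It is natural to ask whether a comparison of this kind survives over many iterations, even up to a polynomial loss. We show that it does not. There are problems on which unit steps reach accuracy $\varepsilon$ in $O(\varepsilon^{-1}\log\varepsilon^{-1})$ iterations, while the IPG algorithm with any fixed safeguard needs $\exp(\varepsilon^{-c})$ iterations from the same start, for an absolute constant $c>0$.

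Eggermont (Ref. 4) proved convergence of the unit-step method by an entropy argument, and its asymptotic rate was studied in Ref. 5. Tseng, Bomze and Schachinger (Ref. 6) obtained rates for related first-order interior-point methods with line search, with constants that depend on the problem. An accelerated coordinate method (Ref. 7) solves TNNLS problems at a cost independent of the conditioning. We know of no published superpolynomial lower bound for the IPG algorithm.

For linear programming, Megiddo and Shub (Ref. 8) found exponentially complicated affine-scaling trajectories by pushing the starting point toward the boundary. The exponential lower bound of Ref. 9 for log-barrier methods uses extremely large coefficients. Here the data, the conditioning and $1/\varepsilon$ are all polynomially bounded, so even gradient projection needs only polynomially many iterations.

Two ideas in our construction have precedents. Chains in which each stage delays the next appear in lower bounds for nonconvex problems (Refs. 10–11). The drift of discrete multiplicative steps toward the boundary under an oscillating gradient is known from zero-sum games (Ref. 12). Our task is to make a convex quadratic generate both the oscillation and the long steps, while its value decreases monotonically.

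Section 2 recalls the algorithm and states the result. Section 3 constructs the problems and proves the lower bound. Section 4 treats unit steps.

We write $e$ for the all-ones vector, $\circ$ for the component-wise product and $\|\cdot\|$ for the Euclidean norm. Iteration superscripts are dropped when no confusion can arise. Arithmetic is exact.

## 2 The Algorithm and the Main Result

For $x>0$ put $r=Ax-b$, $g=A^Tr$, $H=A^TA$, and

$$v_i=\frac{(A^Tb)_i}{(Hx)_i}-1=-\frac{g_i}{(Hx)_i},\qquad p=x\circ v,\qquad D=-g^Tp=\sum_i\frac{x_ig_i^2}{(Hx)_i}.$$

We study the iteration

$$x^{k+1}=x^k+\alpha_kp^k=x^k\circ(e+\alpha_kv^k). \tag{2}$$

Let $\hat\alpha=\sup\{\alpha:x+\alpha p\ge0\}$ be the step to the boundary, and let $\alpha^*=D/\|Ap\|^2$ be the minimizing step. The multiplicative update takes $\alpha_k=1$. The IPG algorithm takes $\alpha_k=\min(\tau_k\hat\alpha_k,\alpha_k^*)$ with $\tau_k\in(0,1)$.

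**Proposition 1** (Ref. 1, Lemma 1). *For a TNNLS problem and any $x>0$ with $p\neq0$, we have $\hat\alpha>1$ and $\alpha^*\ge1$.*

**Definition 1.** *Let $0<\tau\le1/2$. A sequence generated by (2) is $\tau$-admissible if, for every $k$,*

$$\tau\min(\hat\alpha_k,\alpha_k^*)\le\alpha_k\le\min\big((1-\tau)\hat\alpha_k,\,(2-\tau)\alpha^*_k\big).$$

The IPG algorithm is $\tau$-admissible for every choice of $\tau_k\in[\tau,1-\tau]$. On our problems $\hat\alpha_k$ will always be finite. Armijo backtracking from a fixed fraction of $\hat\alpha_k$ is then also $\tau$-admissible for a suitable $\tau$, because the Armijo test with constant $c$ reads $\alpha\le2(1-c)\alpha^*$.

A step lowers $q$ by $\alpha D(1-\alpha/(2\alpha^*))$. By Proposition 1, every $\tau$-admissible sequence therefore satisfies

$$\alpha_k\ge\tau,\qquad x^{k+1}\ge\tau x^k,\qquad q(x^k)-q(x^{k+1})\ge\tfrac12\tau^2D_k. \tag{3}$$

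**Theorem 1.** *There is an absolute constant $C$ with the following property. For every $\tau\in(0,1/2]$ and every integer $n\ge n_0(\tau)$, there is a TNNLS problem in which $\|b\|=1$, the matrix $A$ has full column rank and at most $n^C$ rows, $\operatorname{cond}(A)\le n^C$, and all nonzero entries of $A$ and $b$ lie in $[n^{-C},n^C]$. Starting from $x^0=e$:*

*(i) every $\tau$-admissible sequence satisfies $q(x^k)-q^*\ge n^{-C}$ for all $k\le n^{2n}$;*

*(ii) the sequence with $\alpha_k\equiv1$ satisfies $q(x^k)-q^*\le C\log n/(k+1)$ for all $k$.*

In particular, the IPG algorithm with fixed $\tau_k$ has no iteration bound that is polynomial in the dimensions, the condition number and the reciprocal of the accuracy.

## 3 Proof of the Lower Bound

Fix $\tau$ and let $n$ be large. Constants in $O(\cdot)$ and $\Theta(\cdot)$, and positive constants denoted by $c$, depend only on $\tau$. The letter $P$ denotes a bound of the form $n^{O(1)}$. Both $c$ and $P$ may change between occurrences.

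### The problems

Set

$$\gamma=n^{-40},\quad a=\gamma n^{-6},\quad f=\gamma n^{-14},\quad \xi=\sqrt a/n,\quad\chi=\sqrt f/n,$$

$$M=n^4,\quad T=\gamma^{-32},\quad\sigma=1/(nT),\quad\mu=T^{-4}.$$

For $0\le i<j\le n$, let $\omega_{ij}=1/n$ if $j=i+1$, and $\omega_{ij}=1$ otherwise. Put $\eta_j=\gamma\omega_{0j}^2/n$ and $\kappa_m=f(1+mn^{-5})$. Let $\pi_0=\pi_M=0$, let $\pi_m=(-1)^m$ for $0<m<M$, and put $\beta_m=\pi_m-\pi_{m-1}$.

For each $j=1,\dots,n$ there are the following variables:

- a *gate* $(y_j,z_j^+,z_j^-)$;
- *switches* $(s_{jm},s'_{jm})$ for $m=1,\dots,M$;
- *pacemakers* $w_{j\delta}$, where $\delta$ runs through the multiples of $\sigma$ in $[\gamma n^{-2},\gamma]$.

There are fewer than $T$ pacemakers in total, and three further variables $h,h',u$. We define $A$ and $b$ by listing the entries of $Ax-b$:

$$\begin{aligned}
S_{jm}&=s_{jm}+s'_{jm}-1,\\
R_j^\pm&=y_j+z_j^\pm-1+\gamma\sum_{1\le i<j}\omega_{ij}\sum_m\big(2S_{im}\pm\beta_ms'_{im}\big),\\
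Z_j^\pm&=\xi z_j^\pm+(\eta_jh-a)/\xi,\\
Q_{jm}&=\chi s'_{jm}+(\kappa_my_j-f)/\chi,\\
W_{j\delta}&=\sqrt\mu\,(d_{j\delta}-1),\quad\text{where } d_{j\delta}=w_{j\delta}+(1+\delta)y_j+\gamma^3(h+h'),\\
U&=\sqrt\mu\,\big(u+(1+4\gamma)(h+h')-1\big),\\
E&=(\sqrt T/n)(h+h'-1),\qquad E'=(h'-2)/n.
\end{aligned}$$

In the starting point $x^0$ we take $h=h'=1/2$ and set all variables $z,s',w,u$ equal to $\gamma^6$. The variables $y,s$ are chosen to minimize $q$ with the others held fixed. We will rescale $x^0$ to $e$ at the end.

The mechanism is as follows. To approach optimality, the method must replace each $y_j$ by the pair $z_j^\pm$, which grows slowly. Until this happens, $y_j$ holds down its switches and pacemakers. Afterwards the pacemakers emerge one at a time. A tiny but rapidly growing pacemaker enters $D$ linearly and $\|Ap\|^2$ quadratically, and so it forces long steps. Meanwhile the switches flip one at a time, pushing the variables $z_i^\pm$ of all later gates alternately up and down. Since $(1+\theta)(1-\theta)<1$, the long steps turn this oscillation into a net decrease, and the next gate takes much longer to open. The pair $h,h'$ starts the process, and $u$ limits the step length.

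**Lemma 1.** *The problem is totally nonnegative. Its dimensions, its nonzero entries and their reciprocals are at most $P$, and $\|x\|\le P\|Ax\|$ for all $x$. At $x^0$ we have $\|r\|\le2/n$ and $y_j,s_{jm}=1+O(1/n)$.*

*Proof.* Since $|\beta_m|\le2$, all coefficients are nonnegative. All constant terms are negative. The size bounds follow from the definitions.

Given $Ax$, we recover successively $h'$ from $E'$, $h$ from $E$, $u$ from $U$, $z$ from $Z$, $s+s'$ from $S$, $y$ from $R^++R^-$, $s'$ from $Q$, and $w$ from $W$. Each stage has coefficients bounded by $P$, so $\|x\|\le P\|Ax\|$.

If we take $y=s=1$ in $x^0$, then $E'=-3/(2n)$ and the other rows contribute $O(n^7\gamma)$ to $\|r\|^2$. Thus $\|r^0\|\le2/n$. The rows $S$ and $R$ now give the last assertion. $\square$

### Estimates at a single iterate

Fix a $\tau$-admissible sequence from $x^0$. The *time* of $x^k$ is $\alpha_0+\dots+\alpha_{k-1}$, and "at time $t$" refers to the first iterate whose time is at least $t$. A step is attributed to the iterate from which it starts. For a variable such as $y_j$, we write $g(y_j)$ and $v(y_j)$ for the corresponding components. Note that $v(w_{j\delta})=1/d_{j\delta}-1$.

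By (3), $\|r\|\le2/n$ at every iterate. Consequently

$$h+h'=1+O(T^{-1/2}),\qquad s_{jm}+s'_{jm}=1+O(1/n),\qquad y_j+z_j^\pm=1+O(1/n). \tag{4}$$

By the Cauchy–Schwarz inequality, the rows $W$ and $U$ contribute $O(1/T)$ to any component of $g$. The rows $Q$ contribute $O(Mf^2/\chi^2)=O(an^{-2})$ to $g(y_j)$. With $\bar R=\max|R_j^\pm|$, we obtain

$$\begin{aligned}
g(y_j)&=R_j^++R_j^-+O(an^{-2}),\\
g(z_j^\pm)&=R_j^\pm+\eta_jh-a+O(an^{-2}),\\
g(s_{jm})&=S_{jm}+O(n\gamma\bar R),\\
g(s'_{jm})&=S_{jm}+\chi^2s'_{jm}+\kappa_my_j-f+O(n\gamma\bar R).
\end{aligned}\tag{5}$$

The component of $A^Tb$ is $2+O(n^5\gamma)$ for $y_j$, and $1+O(n^5\gamma)$ for the other gate and switch variables. So the corresponding components of $Hx=A^Tb+g$ lie in $[1/2,3]$. We also record that

$$g(y_j)-g(z_j^+)-g(z_j^-)=2a+O(an^{-2})\qquad\text{whenever }h\le\gamma^2. \tag{6}$$

**Lemma 2.** *At an iterate of time $t$ we have $\alpha\le1/(4\gamma)$, $v(u)=-(4+o(1))\gamma$, $u\le\exp(-3\gamma t)$, $v(h),v(h')=O(T^{-1/2})$, and*

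$$\tfrac13\exp(-3t/T)\le h\le2\exp(-t/(2T)).$$

*Each step changes the logarithm of any variable by $O(\log n)$.*

*Proof.* We have $v(u)=1/(u+(1+4\gamma)(h+h'))-1$. By (4), $u$ decreases from $\gamma^6$, and $v(u)=-(4+o(1))\gamma$. This gives the bound on $u$, and also $\alpha\le(1-\tau)\hat\alpha\le1/(4\gamma)$.

Both $g(h)$ and $g(h')$ are $O(\sqrt T/n^2)$, and $g(h)-g(h')=(2-h')/n^2+O(n^7\gamma)$. The two corresponding components of $Hx$ equal $(1+o(1))T/n^2$ and differ by $O(1)$. Hence $v(h),v(h')=O(T^{-1/2})$ and

$$v(h')-v(h)=(2-h'+o(1))/T.$$

Each step therefore lowers $\log(h/h')$ by an amount between $\alpha/(2T)$ and $3\alpha/T$, which yields the bounds on $h$.

Finally, every component of $v$ is $O(\gamma^{-3})$, since $d_{j\delta}\ge\gamma^3/2$. Together with $x^{k+1}\ge\tau x^k$, this proves the last assertion. $\square$

Call a variable *off* if it is at most $\gamma^2$, and *on* otherwise. Call an iterate *settled* if $|g_i|\le\gamma^2$ for every gate or switch variable $x_i$ that is on. Gate $j$ is *closed* if $|y_j-1|\le na$, and *open* if $y_j$ is off. The signal sent to gate $j$ by the earlier switches is

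$$\zeta_j=\gamma\sum_{1\le i<j}\omega_{ij}\sum_m\beta_ms'_{im}=O(n^5\gamma).$$

**Lemma 3.** *At a settled iterate, $S_{jm}=O(\gamma)$ and the following hold.*

*(a) If both $z_j^\pm$ are off, then gate $j$ is closed and $v(z_j^\pm)=a-\eta_jh\mp\zeta_j+O(an^{-2})$.*

*(b) Suppose $|\zeta_j|\le a$ and $h\le\gamma^2$. Then either gate $j$ is open, or it is closed with $z_j^\pm=O(a)$. Its three components of $v$ are $O(a)$, and*
$$v(y_j)-\tfrac12\big(v(z_j^+)+v(z_j^-)\big)=-(1+o(1))a.$$

*(c) If $s'_{jm}$ is off, then $v(s_{jm})=O(\gamma^2)$ and $v(s'_{jm})=f-\kappa_my_j+O(fn^{-20})$.*

*(d) If $s'_{jm}$ is on and gate $j$ is open, then $s_{jm}$ is off, $v(s'_{jm})=O(\gamma^2)$ and $v(s_{jm})=-(1+o(1))f$.*

*Proof.* By (4), either $y_j$ is on or both $z_j^\pm$ are on. By (5), if $y_j$ is on then $R_j^++R_j^-=O(an^{-2})$, and if $z_j^\pm$ is on then the corresponding $R_j^\pm$ is $O(\gamma)$. If both $z_j^\pm$ are off, then $R_j^+-R_j^-=2\zeta_j+O(\gamma^2)$. In all cases $\bar R=O(n^5\gamma)$.

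Each switch has a variable that is on, so (5) gives $S_{jm}=O(\gamma)$. It follows that

$$\begin{aligned}
R_j^\pm&=y_j+z_j^\pm-1\pm\zeta_j+O(n^5\gamma^2),\\
g(s'_{jm})-g(s_{jm})&=\chi^2s'_{jm}+\kappa_my_j-f+O(fn^{-20}),
\end{aligned}\tag{7}$$

where we used $n^6\gamma^2=fn^{-20}$.

In case (a), $y_j$ is on. Then (7) gives $y_j=1+O(an^{-2})$ and $R_j^\pm=\pm\zeta_j+O(an^{-2})$. Substitution into (5) proves (a).

In case (b), (6) shows that the three gate variables cannot all be on. If some $z_j^\pm$ is on, its row $R_j^\pm$ is $O(a)$. The case distinction above then gives $R_j^\pm=O(a)$ for both signs, so all three components of $g$ are $O(a)$. If $y_j$ is on, one of $z_j^\pm$ is off, and (7) gives $y_j=1+O(a)$ and $z_j^\pm=O(a)$. The formula for $v$ follows from (6).

In case (c), $s_{jm}$ is on, and the second line of (7) gives the result. In case (d), that line equals $-(1+o(1))f$. Hence $s_{jm}$ cannot also be on, and the formulas follow. $\square$

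**Lemma 4.** *There are $O(\gamma^{-6}n^{-2})$ unsettled iterates in the whole sequence, and none has time at most $\gamma^{-9}$.*

*Proof.* At an unsettled iterate $D\ge\gamma^6/3$, so the step lowers $q$ by at least $\tau^2\gamma^6/6$. Since $q(x^0)\le2/n^2$, the first claim follows.

At $x^0$ the components $g(y)$ and $g(s)$ vanish, so $x^0$ is settled. By Lemma 3, the $O(n^5)$ components $g(z)$ and $g(s')$ are positive and $O(\gamma)$. The components $g(w)$ and $g(u)$ are positive and $O(\mu)$, and $g(h),g(h')=O(1)$. Up to time $2\gamma^{-9}$, the variables $h,h'$ move by $O(\gamma^{-9}T^{-1/2})=O(\gamma^7)$. For iterates in that period, convexity gives

$$q(x^0)-q(x^k)\le(g^0)^T(x^0-x^k)\le O(n^5\gamma^7).$$

This is smaller than the decrease caused by a single unsettled step. $\square$

### Estimates over many iterations

We will repeatedly sum $\log(1+\alpha_kv_i^k)$ over a range of steps, using

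$$\theta-\theta^2\le\log(1+\theta)\le\theta-\theta^2/4\qquad(|\theta|\le1/2). \tag{8}$$

By Lemma 2, this applies to $\theta=\alpha v_i$ whenever $|v_i|\le2\gamma$.

By Lemmas 2 and 4, all unsettled steps together contribute $O(\gamma^{-6})$ to any logarithm and $O(\gamma^{-7})$ to the time. When we sum a rate of size $O(\gamma)$ that is valid at settled iterates, they therefore cause an error $O(\gamma^{-6})$. This error is absent up to time $\gamma^{-9}$.

**Lemma 5.** *Suppose that gate $j$ is closed at all settled iterates preceding an iterate of time $t$. At that iterate, every $s'_{jm}$ is off, and*

$$\log\frac{s'_{jm}}{s_{jm}}=-ft\big(mn^{-5}+O(n^{-14})\big)+O(\gamma^{-6}),$$

$$\gamma^6\exp(-3\delta t)\le w_{j\delta}\le\gamma^6\exp(-\delta t/3).$$

*Proof.* We use induction on the iterate. While $s'_{jm}$ is off, Lemma 3(c) and the bound $\alpha f\le n^{-14}$ show that a settled step changes $\log(s'_{jm}/s_{jm})$ by $-\alpha f(mn^{-5}+O(n^{-14}))$. While $w_{j\delta}\le\gamma^6$, a settled iterate has $v(w_{j\delta})=-(1+o(1))\delta$. The step then lowers $\log w_{j\delta}$ by an amount between $\alpha\delta/2$ and $2\alpha\delta$.

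Both logarithms decrease monotonically until time $\gamma^{-9}$. By then they have fallen by much more than $\gamma^{-6}$, so unsettled steps cannot bring them back to their initial values. This completes the induction and gives the estimates. $\square$

The *depth* of a variable is the negative of its logarithm. Put $t_0=200\,T\log n$. We will construct times $t_1<\dots<t_{n-1}$ for which the following statement holds.

**(H$_j$)** *For all $i>j$, the variables $z_i^\pm$ are off up to time $2t_j$. At that time their depths, divided by $\gamma t_j$, lie in*

$$[n^{-13/4},n^{-11/4}]\quad\text{if }i=j+1,\qquad\qquad[n^{-5/4},n^{-3/4}]\quad\text{if }i>j+1.$$

**Lemma 6.** *Statement* (H$_0$) *holds.*

*Proof.* As long as all $z_i^\pm$ have been off, Lemmas 3(a) and 5 show that all $s'_{im}$ are off. At settled iterates we then have $v(z_i^\pm)=-\eta_ih+O(a)$.

By Lemma 2, the sum of $\alpha h$ up to time $t$ is $\Theta(\min(t,T))$. Up to time $2t_0$, both $at$ and the error from unsettled steps are $o(\eta_i\min(t,T))$. So the depth of $z_i^\pm$ increases from its initial value by $\Theta(\eta_i\min(t,T))$, and these variables stay off. At time $2t_0$ the depth is $\Theta(\eta_iT)=\Theta(\gamma t_0\omega_{0i}^2/(n\log n))$. $\square$

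In Lemmas 7–10 we fix $j\in\{1,\dots,n-1\}$. We assume (H$_{j-1}$), and we assume that these four lemmas hold for all smaller indices.

**Lemma 7.** *There are times $t_j<t_{j1}<\dots<t_{jM}$ with*

$$\tfrac12n^{11/4}\le t_j/t_{j-1}\le2n^{13/4},\qquad t_{jm}=t_j\big(1+mn^{-5}+O(n^{-14})\big), \tag{9}$$

*such that gate $j$ is closed at all settled iterates before $t_j$. Put $\Delta=\gamma^{10}t_j$. At every iterate of time $t\ge t_j+\Delta$,*

$$\begin{aligned}
y_j&\le2\exp(-a(t-t_j)/2),\\
s'_{jm}&\le2\exp(-f(t_{jm}-t)/2)&&\text{if }t\le t_{jm}-\Delta,\\
s_{jm}&\le2\exp(-f(t-t_{jm})/2)&&\text{if }t\ge t_{jm}+\Delta.
\end{aligned}$$

*Proof.* From time $2t_{j-1}$ on, we have $h\le\gamma^2$, and every $s_{im}$ with $i<j$ is off. At settled iterates this gives $s'_{im}=1+O(\gamma)$. Since $\sum_m\beta_m=0$, we get $\zeta_j=O(n^5\gamma^2)$, and Lemma 3(b) applies. Each settled step thus lowers

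$$\Psi=\log y_j-\tfrac12(\log z_j^++\log z_j^-)$$

by $(1+o(1))a\alpha$.

At time $2t_{j-1}$, $\Psi$ equals the mean depth of $z_j^\pm$ up to $o(1)$. Let $t_j$ be the time of the first later iterate with $\Psi\le0$. Then (H$_{j-1}$) gives the first part of (9).

An open gate has $\Psi<0$. So gate $j$ is closed at settled iterates before $t_j$, by Lemma 3(a) up to time $2t_{j-1}$ and by Lemma 3(b) afterwards. Since $a\Delta$ is much larger than $\gamma^{-6}$, we have $\Psi\le-a(t-t_j)/2$ for $t\ge t_j+\Delta$. With $z_j^\pm\le2$, this bounds $y_j$.

Only $O(\Delta)$ steps occur between $t_j$ and $t_j+\Delta$. By Lemmas 2 and 5, at the end of this period

$$\log(s'_{jm}/s_{jm})=-ft_j\big(mn^{-5}+O(n^{-14})\big).$$

Gate $j$ is open from then on. Let $t_{jm}$ be the time of the first later iterate with $s'_{jm}\ge s_{jm}$. At settled iterates before it, $s'_{jm}$ is off by Lemma 3(d). By Lemma 3(c), each such step raises $\log(s'_{jm}/s_{jm})$ by $\alpha f(1+O(n^{-14}))$. This proves the second part of (9).

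Later settled steps raise the same logarithm by $(1+o(1))\alpha f$. Since $f\Delta$ is much larger than $\gamma^{-6}$, the last two bounds follow. $\square$

Say that a pacemaker *arrives* at the first iterate at which it is at least $\gamma^3$. By (9), we have $\sigma t_j\ge n^{7/4}$.

**Lemma 8.** *The pacemakers of gate $j$ arrive between times $t_j+\Delta$ and $2t_j$, in order of increasing $\delta$, and remain at least $\gamma^3$ afterwards. At time $t_j+\Delta$, the depth of $w_{j\delta}$ is $\Theta(\delta t_j)$. From then until its arrival, each step multiplies it by a factor in $[\tau\gamma^{-3}/5,\gamma^{-4}]$, and for $\delta<\gamma$,*

$$\log(w_{j\delta}/w_{j,\delta+\sigma})=\Theta(\sigma t_j). \tag{10}$$

*Proof.* We drop the index $j$ from $w$, $d$ and $y$. Lemmas 2 and 5 give the depth at time $t_j+\Delta$. They also give $w_\delta\le\gamma^6\exp(-\delta t/4)$ up to that time.

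Afterwards $y\le\gamma^4$. Before arrival we therefore have $d_\delta\in[\gamma^3/2,4\gamma^3]$, which gives the stated factor. Arrival takes at most $\gamma t_j$ more steps, and hence at most $t_j/4$ more time.

A pacemaker that has arrived can decrease only if $d_\delta>1$. In that case it exceeds $1/2$, and by (3) its next value exceeds $\tau/2$. So it remains at least $\gamma^3$.

To prove (10), write the multiplier of $w_\delta$ as $F(d_\delta)$, where $F(d)=1-\alpha+\alpha/d$. Put

$$\lambda(d)=-\frac{dF'(d)}{F(d)}=\frac{\alpha}{dF(d)}.$$

For $0<d\le d_\delta$ we have $F(d)\ge\tau$ by (3). On this range, $\lambda\le2$ when $d\le1/2$, and $0<\lambda\le2\alpha/\tau$ throughout.

Let $\tilde d_\delta=d_\delta-w_\delta$. Let $\tilde w_\delta$ start from $\gamma^6$ and be multiplied by $F(\tilde d_\delta)$ at each step. Since $\log(d_\delta/\tilde d_\delta)\le2\gamma^{-3}w_\delta$, the steps up to time $t_j+\Delta$ add $O(\gamma^3/\delta)$ to $\log(\tilde w_\delta/w_\delta)$. The remaining steps before arrival add $O(1)$, because there $\lambda\le2$ and $w_\delta<\gamma^3$ grows geometrically. Thus $\log\tilde w_\delta=\log w_\delta+O(1)$ up to and including arrival.

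Next, $0\le\log(\tilde d_{\delta+\sigma}/\tilde d_\delta)\le\sigma$ at every iterate. So every step adds an amount in $[0,2\alpha\sigma/\tau]$ to $\log(\tilde w_\delta/\tilde w_{\delta+\sigma})$. At a settled iterate before $t_j$, the numbers $y$, $\tilde d_\delta$ and $\tilde d_{\delta+\sigma}$ are $1+o(1)$, and the last two exceed 1. The amount added is then at least $\alpha\sigma/4$.

This proves (10) from time $t_j$ until the first of the two pacemakers arrives. A pacemaker is at most $\gamma^{-1}$ on arrival, and $\sigma t_j\ge n^{7/4}$. Hence $w_\delta$ arrives strictly first. $\square$

Call an iterate with time in $[t_j,2t_j]$ *regular* if it is settled and its time is at distance at least $\Delta$ from each of $t_j,t_{j1},\dots,t_{jM}$. The other iterates in this period number $O(n^4\gamma^{10}t_j)$, and their steps take total time $O(n^4\gamma^{10}t_j)$. Let $\Lambda_j$ be the sum of $\alpha_k^2$ over the regular iterates with time in $[t_{j1},t_{jM}]$.

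**Lemma 9.** *Let $i>j$. The variables $z_i^\pm$ are off up to time $2t_j$, and have depth at least $\gamma t_jn^{-5}$ between times $t_j$ and $2t_j$. At time $2t_j$ their depth is*

$$\Theta(\gamma^2\omega_{ji}^2\Lambda_j)+O(\gamma t_jn^{-7/2}).$$

*Proof.* We use induction on the iterate, for all $i>j$ at once, starting at time $2t_{j-1}$. As long as these $z_i^\pm$ have been off, so are the $s'_{im}$ with $i>j$, by Lemmas 3(a) and 5. The switches of the gates before $j$ contribute $O(n^5\gamma^2)$ to $\zeta_i$, as in Lemma 7. At settled iterates, therefore,

$$v(z_i^\pm)=\mp\gamma\omega_{ji}\sum_m\beta_ms'_{jm}+O(a).$$

Before $t_j$ the $s'_{jm}$ are off. The depth then changes by only $O(at_j)=O(\gamma t_{j-1}n^{-11/4})$. By (H$_{j-1}$) and (9), the variables stay off, and at time $t_j$ their depth lies between $\frac14\gamma t_jn^{-9/2}$ and $4\gamma t_jn^{-7/2}$.

Now consider a regular iterate, and suppose that exactly $m$ of the times $t_{j1},\dots,t_{jM}$ have passed. Lemma 7 gives

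$$v(z_i^\pm)=\mp\gamma\omega_{ji}\pi_m+O(a).$$

By (9), the intervals on which $\pi_m\ne0$ have lengths $t_j(n^{-5}+O(n^{-14}))$. Their signs alternate, and there are fewer than $n^4$ of them. Hence every partial sum of $\alpha v(z_i^\pm)$ over regular steps is $O(\gamma t_jn^{-5})$. The other steps change the depth by $O(\gamma^9t_j)$.

The quadratic term in (8) can only increase the depth. So the depth stays above $\gamma t_jn^{-5}$, and the induction continues to time $2t_j$. At that time the sum of $\alpha^2v(z_i^\pm)^2$ over regular steps is $(1+o(1))\gamma^2\omega_{ji}^2\Lambda_j+O(at_j)$. Applying (8) finishes the proof. $\square$

It remains to show that the line search takes many long steps.

**Lemma 10.** *We have $c\,t_j/(\gamma n\log n)\le\Lambda_j\le t_j/(\gamma n)$.*

*Proof.* The upper bound follows from $\alpha\le1/(4\gamma)$ and (9).

Call a step *long* if $\alpha\ge\tau/(5\gamma)$. A *run* is a range $k'\le k<k''$, where $k'$ and $k''$ are the arrival indices of two consecutive pacemakers of gate $j$. By Lemma 8, its length $\ell=k''-k'$ satisfies $n\le\ell=O(\sigma t_j)$. We first show that a run consisting of regular iterates contains at least $c\ell/\log n$ long steps.

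Fix such a run, and let $w_k$ be the value at $x^k$ of the pacemaker that arrives at $k''$. Let $B$ consist of the following variables:

- $z_i^\pm$ for $i\le j$, and $y_i$ for $i>j$;
- the larger variable of each switch;
- $h'$ and all pacemakers that have arrived.

This set is constant during the run. By Lemmas 2, 5, 7 and 9, every variable outside $B$, other than the pacemakers of gate $j$, is at most $\exp(-t_j/(3T))$. By Lemma 8, $w_k\ge\exp(-O(t_j/(nT)))$, and the later pacemakers of gate $j$ are smaller than $w_k$. So every variable outside $B$ is at most $w_k$.

Scale $H_{BB}$ symmetrically to have unit diagonal. The off-diagonal entries between gate and switch variables are then $O(\gamma)$, and there are $O(n^5)$ of them in a row. The remaining off-diagonal entries sum to $O(T\sqrt\mu)$ in each row. Hence

$$\tfrac12\operatorname{Diag}(H_{BB})\preceq H_{BB}\preceq2\operatorname{Diag}(H_{BB}).$$

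For $i\in B$ we also have $c/H_{ii}\le x_i/(Hx)_i\le1/H_{ii}$. The upper bound holds because $H\ge0$ entry-wise. The lower bound follows from $d\le4w$ for a pacemaker that has arrived, and from (4) for the other variables.

Let $\Pi$ be the orthogonal projector onto the span of the columns in $B$, and put $\Gamma=\|\Pi r\|^2=g_B^TH_{BB}^{-1}g_B$. The preceding bounds give

$$D_k\ge c\,\Gamma_k,\qquad\|Ap^k\|^2\le8\Gamma_k+Pw_k^2. \tag{11}$$

In one step, $(I-\Pi)r$ changes by at most $Pw_k$ in norm. Since $\|r\|^2=\Gamma+\|(I-\Pi)r\|^2\le1$, (3) and (11) imply

$$\Gamma_{k+1}\le(1-c)\Gamma_k+Pw_k. \tag{12}$$

The second inequality in (11), together with $\alpha\le1/(4\gamma)$, also implies

$$\Gamma_{k+1}\le2\gamma^{-2}\Gamma_k+Pw_k^2. \tag{13}$$

Since $w_k$ increases, (12) gives $\Gamma_k\le(1-c)^{k-k'}+Pw_k$. By Lemma 8,

$$\gamma^{3+4(k''-k)}\le w_k\le\gamma^{2(k''-k)}.$$

It follows that $\rho_k=\Gamma_k/w_k$ is at most $P$ during the last $c\ell/\log n$ steps of the run. The pacemaker grows faster than (13) allows $\Gamma$ to grow, and so

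$$\rho_{k+1}\le(10\gamma/\tau)\rho_k+Pw_k.$$

After discarding $O(1)$ steps at each end of this final stretch, both $\rho_k$ and $w_k$ are smaller than any prescribed fixed power of $1/n$. The pacemaker alone contributes $\mu w_k(1-d)^2/d\ge\mu w_k$ to $D_k$. At the remaining steps, therefore,

$$\alpha_k^*\ge\frac{\mu}{8\rho_k+Pw_k}\ge\frac1\gamma.$$

At these steps the pacemakers in $B$ have $|v_i|\le P\sqrt{\Gamma_k}\le\gamma$. The other pacemakers of gate $j$ have $v_i>0$. All remaining variables have $v_i\ge-5\gamma$, by Lemmas 2 and 3 and the rates found in the proofs of Lemmas 5 and 9. Thus $\hat\alpha_k\ge1/(5\gamma)$, and admissibility forces the step to be long. This proves the claim about runs.

Now consider the $K=\lfloor\gamma t_j/n\rfloor$ steps that begin at time $t_j$. They take time at most $t_j/(4n)$, so they end before $t_{jM}$. By Lemma 8, the first pacemaker arrives within $O(\Delta+\gamma t_jn^{-2})=O(K/n)$ steps. The last one needs at least $c\gamma t_j/\log n>K$ steps.

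The iterates that are not regular form $O(\gamma^{-6})$ blocks of consecutive indices. The runs meeting these blocks have total length

$$O(n^4\gamma^{10}t_j+\gamma^{-6}\sigma t_j)=O(K/n).$$

Hence at least $K/2$ of the $K$ steps lie in regular runs contained in this range. So at least $cK/\log n$ of them are regular and long. By (9), only $O(\gamma t_jn^{-5})=O(Kn^{-4})$ long steps fit between $t_j$ and $t_{j1}$. Therefore $\Lambda_j\ge cK/(\gamma^2\log n)$. $\square$

**Proof of Theorem 1(i).** By Lemmas 9 and 10, for $i>j$ the depth of $z_i^\pm$ at time $2t_j$, divided by $\gamma t_j$, lies between $c\,\omega_{ji}^2/(n\log n)$ and $O(\omega_{ji}^2/n)$. This gives (H$_j$). Starting from Lemma 6, we obtain (H$_{n-1}$) by induction.

By (9), $t_{n-1}\ge(n^{11/4}/2)^{n-1}t_0\ge n^{2n}/\gamma$. Since each step takes time at most $1/(4\gamma)$, the iterate at time $2t_{n-1}$ has index greater than $n^{2n}$.

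At this iterate the $z_n^\pm$ are off, so $y_n>1/2$ by (4). Also $h\le\gamma^2$. Lower $y_n$ by $1/2$ and raise both $z_n^\pm$ by $1/2$. This move is feasible. By (6), its first-order effect on $q$ is $-a+O(an^{-2})$. It leaves the rows $R$ unchanged, so its second-order effect is

$$O(\xi^2+Mf^2/\chi^2+\mu T)=O(an^{-2}).$$

Thus $q-q^*\ge a/2$ at this iterate, and by monotonicity at all earlier ones.

Finally, replace $A$ by $A\operatorname{Diag}(x^0)/\|b\|$ and $b$ by $b/\|b\|$, and divide each iterate component-wise by $x^0$. This preserves $v$, $\hat\alpha$ and $\alpha^*$, and turns the starting point into $e$. It divides $q$ by $\|b\|^2\le P$. By Lemma 1, all the bounds in the theorem hold with a sufficiently large absolute constant $C$. $\square$

## 4 Comparison with Unit Steps

The following estimate uses the weighted entropy of Eggermont (Ref. 4). We do not claim it as new, and include its proof to make the comparison self-contained.

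**Proposition 2.** *Let $x^*$ solve a TNNLS problem, and put*

$$V(x)=\sum_i(A^Tb)_i\Big(x_i^*\log\frac{x_i^*}{x_i}-x_i^*+x_i\Big)\ge0.$$

*From any $x^0>0$, the unit-step iterates satisfy*

$$q(x^k)-q^*\le\frac{V(x^0)+2q(x^0)}{k+1}.$$

*Proof.* Let $x^+=x+p$. The inequality $\log\theta\ge1-1/\theta$ gives $(A^Tb)_i\log(x_i^+/x_i)\ge-g_i$. Also $(A^Tb)_i(x_i-x_i^+)=g_ix_i^+$. By convexity,

$$V(x)-V(x^+)\ge g^T(x^+-x^*)=g^T(x-x^*)-D\ge q(x)-q^*-D.$$

Since $\alpha^*\ge1$, we have $D\le2(q(x)-q(x^+))$. Sum over the first $k+1$ steps and use the monotonicity of $q$. $\square$

**Proof of Theorem 1(ii).** In the rescaled problem, $\|b\|=1$ and $\|Ae-b\|\le1$. The vector $Ax^*$ is the projection of $b$ onto a convex cone, so $\|Ax^*\|\le1$. By Lemma 1, $\|x^*\|\le P$. Hence

$$V(e)\le(b^TAx^*)\log P+b^TAe=O(\log n),$$

with an absolute constant. Proposition 2 now gives the result, after enlarging $C$ if necessary. $\square$

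## 5 Concluding Remarks

A safeguarded line search can raise the cost of the multiplicative update from polynomial to exponential in a power of the problem size. This happens on polynomially conditioned TNNLS problems at inverse-polynomial accuracy. The cause is the second-order term in (8): long steps make variables that the solution needs exponentially smaller, at a cost that the objective does not register.

The result concerns the worst case only. We have not tried to optimize the exponents, and our problems have about $n^{1242}$ variables, so they do not conflict with the good performance reported in Ref. 1. The theorem also does not cover safeguards $\tau_k$ that approach 1. We leave open whether a large slowdown occurs at practical sizes, and whether capping the step at a fixed constant greater than 1 restores a polynomial bound.
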